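\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{deli}[theorem]{Delineation}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\DeclareMathOperator{\card}{card}

\begin{document}

\title[Quantization for two condensation measures]{Quantization for two condensation measures:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P$ be the condensation measure generated, with equal weights, by the maps $x/5$ and $(x+4)/5$ and a measure $\nu$. Here $\nu$ is either the discrete distribution with mass $2^{-j}$ at $\frac35-\frac25 2^{-j}$, $j\ge1$, or the uniform distribution on $[\frac25,\frac35]$. Dubey, Roychowdhury and Verma studied quantization of order two for these measures by a long case analysis. We replace that analysis by one exchange argument, which gives every optimal set of $n$-means for every $n$. We recover the two quantization dimensions, the finiteness and positivity of the lower and upper quantization coefficients, and the non-existence of the quantization coefficient in the discrete case. Their non-existence claim in the uniform case is false: the coefficient exists and equals $\frac1{12}(75^{1/3}-2)^{-3}$. We also correct their description of the optimal sets.
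\end{abstract}

\maketitle

\section{Introduction}

Quantization asks how well a probability measure can be represented by finitely many points; see \cite{GL} for the general theory. We work on the line, with order $r=2$. For a compactly supported Borel probability measure $\mu$, the \emph{$n$th quantization error} is
\[
V_n(\mu):=\min\Big\{\int\min_{a\in\alpha}(x-a)^2\,d\mu(x):\alpha\subset\R,\ 1\le\card(\alpha)\le n\Big\},
\]
and a minimizer is an \emph{optimal set of $n$-means}. The \emph{quantization dimension} $D(\mu)$ is the limit of $2\log n/(-\log V_n(\mu))$, when this exists. For $s>0$, the lower and upper limits of $n^{2/s}V_n(\mu)$ are the \emph{$s$-dimensional lower and upper quantization coefficients}. When they agree, the quantization coefficient is said to exist.

Put $S_1(x)=x/5$, $S_2(x)=(x+4)/5$ and $L=[\frac25,\frac35]$. A probability measure $\nu$ on $L$ determines a unique probability measure $P$ on $[0,1]$, the \emph{condensation measure}, by
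\begin{equation}\label{eq:P}
P=\tfrac13P\circ S_1^{-1}+\tfrac13P\circ S_2^{-1}+\tfrac13\nu.
\end{equation}
Dubey, Roychowdhury and Verma \cite{DRV} consider two choices of $\nu$:
\begin{itemize}
\item[(D)] $\nu$ has mass $2^{-j}$ at $a_j:=\frac35-\frac25\,2^{-j}$ for each $j\ge1$;
\item[(U)] $\nu$ is uniform on $L$.
\end{itemize}
Let $\kappa:=2\log2/(\log75-\log2)\approx0.3825$. In each case, their main result gives optimal sets for small $n$ and along certain sequences of $n$. It asserts that $D(P)=\max\{\kappa,D(\nu)\}$, and that the $D(P)$-dimensional lower and upper coefficients are finite, positive and unequal. Their method is that of \c C\"omez and Roychowdhury \cite{CR}, who treat self-similar $\nu$. Optimal points are excluded from the gaps of the support by many numerical estimates, with separate arguments for small values of $n$.

There are more general results on the order of decay. Zhu \cite{Z} bounded the quantization coefficients for self-similar $\nu$. Kesseb\"ohmer, Niemann and Zhu \cite[Corollary~1.14]{KNZ} obtained the quantization dimension under an open set condition, whenever the $L^q$-spectrum of $\nu$ exists as a limit on $(0,1)$. These results do not give the optimal sets, and we do not use them.

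Our proof works with the cells of a quantizer instead of its points. If a cell crosses a gap, we hand its lighter part to the neighbouring cell and lower the error. This is a version, for sets, of Hartigan's reassignment step in cluster analysis \cite{H,TV}, and its effect is computed by the merging formula of Ward's method \cite{W}. The problem then splits into independent parts, and is solved by taking the largest error reductions first, as in marginal analysis \cite{F}. The passage from such a splitting to exact errors and an oscillating coefficient goes back to Graf and Luschgy's work on the Cantor distribution \cite{GLC}; see also Kreitmeier \cite{K}, who uses monotonicity of the error differences. Everything we need is proved below.

\begin{deli}
Section~\ref{sec:pre} contains elementary facts. In Section~\ref{sec:opt} we find, in cases (D) and (U) together, all optimal sets of $n$-means and $V_n(P)$ for all $n$ (Theorem~\ref{th:opt}). In Section~\ref{sec:D} we prove in case (D) that $D(P)=\kappa$ and that the lower and upper coefficients are finite, positive and unequal (Theorem~\ref{th:D}). In Section~\ref{sec:U} we prove in case (U) that $D(P)=1$ and that these coefficients are finite, positive and \emph{equal} (Theorem~\ref{th:U}). Thus the non-existence statement \cite[Theorem~4.11.2]{DRV} is false, and the other asymptotic assertions listed above are true. Moreover, in both cases the sets $\alpha_{F(k)}$ proposed in \cite{DRV} are optimal for only finitely many $k$ (Remarks~\ref{rem:D} and~\ref{rem:U}).
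\end{deli}

\section{Preliminaries}\label{sec:pre}

Let $\mu$ be a probability measure on $\R$ with compact infinite support. When speaking of cells and their parts, we ignore null sets. If $\mu(A)>0$, the \emph{centroid} and the \emph{error} of $A$ are
\[
c(A):=\frac1{\mu(A)}\int_Ax\,d\mu,\qquad e(A):=\int_A(x-c(A))^2\,d\mu.
\]
For every $a\in\R$,
\begin{equation}\label{eq:var}
\int_A(x-a)^2\,d\mu=e(A)+\mu(A)(c(A)-a)^2.
\end{equation}
Hence the cost of merging two disjoint sets of positive measure is
\begin{equation}\label{eq:w}
w(A,B):=e(A\cup B)-e(A)-e(B)=\frac{\mu(A)\mu(B)}{\mu(A)+\mu(B)}\,(c(A)-c(B))^2.
\end{equation}
An \emph{$n$-partition} is a partition of $\R$ into $n$ intervals of positive measure, called \emph{cells}. Its error is the sum of the errors of its cells. It is \emph{optimal} if no $n$-partition has smaller error. The next lemma is standard.

\begin{lemma}\label{lem:part}
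The least error of an $n$-partition is $V_n(\mu)$. The optimal sets of $n$-means are exactly the sets of centroids of optimal $n$-partitions. In an optimal partition, the centroid of a cell is a nearest centroid for almost every point of that cell.
\end{lemma}

\begin{proof}
Every $n$-partition, with cells $R$, satisfies
\[
\sum_Re(R)\ge\int\min_R(x-c(R))^2\,d\mu\ge V_n(\mu).
\]
Optimal sets exist by compactness; let $\alpha$ be one. Let $R_a$ be the interval of points nearest to $a\in\alpha$, with ties broken to the left. These intervals form an $n$-partition, since otherwise we could discard the unused points, add a new point of the support, and lower the error. By \eqref{eq:var},
\[
V_n(\mu)=\sum_ae(R_a)+\sum_a\mu(R_a)(c(R_a)-a)^2.
\]
Comparing the two displays gives all the assertions.
\end{proof}

Put $\delta=\frac2{15}$ in case (D) and $\delta=\frac1{10}$ in case (U). Part (ii) below is classical in case (U). In case (D), the statement and the idea of its proof are in \cite[Proposition~4.5]{DRV2}.

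\begin{lemma}\label{lem:nu}
\textup{(i)} Cut $L$ into two intervals, the right one having $\nu$-measure $m$. The right one has centroid $\frac35-\delta m$ if $m>0$, and the left one has centroid $\frac35-\delta(1+m)$ if $m<1$.

\textup{(ii)} The optimal $n$-partition for $\nu$ is unique. Its set of centroids and its error are
\begin{align*}
\textup{(D)}\quad&\alpha_n(\nu)=\{a_1,\dots,a_{n-1},\tfrac35-2^{1-n}\delta\},&V_n(\nu)&=8^{2-n}/1575,\\
\textup{(U)}\quad&\alpha_n(\nu)=\{\tfrac25+\tfrac{2i-1}{10n}:1\le i\le n\},&V_n(\nu)&=1/(300n^2).
\end{align*}
In particular, $D(\nu)=0$ in case \textup{(D)} and $D(\nu)=1$ in case \textup{(U)}.
\end{lemma}

\begin{proof}
The mean of $\nu$ is $\frac35-\delta$. Conditioned on the right interval, $\nu$ is its own image under the homothety with centre $\frac35$ and ratio $m$. These two facts give (i).

In case (U), an interval of length $h$ in $L$ has error $5h^3/12$, so (ii) follows by strict convexity. In case (D), $V_1(\nu)=\frac4{25}(\frac17-\frac19)=\frac8{1575}$. For $n\ge2$, separating $a_1$ from the other atoms shows that
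$V_n(\nu)\le\frac18V_1(\nu)<\frac1{600}=e(\{a_1,a_2\})$.
So $a_1$ is alone in its cell. By the homothety, $V_n(\nu)=\frac18V_{n-1}(\nu)$, and (ii) follows by induction.
\end{proof}

From now on $c$, $e$ and $w$ refer to $P$, and $V_n:=V_n(P)$. We call $J_1=[0,\frac15]$, $L$ and $J_2=[\frac45,1]$ the \emph{blocks}, and the two open intervals between them the \emph{gaps}. By \eqref{eq:P}, each block has measure $\frac13$, and $e(S_i(A))=e(A)/75$ for $A\subset[0,1]$. The mean of $P$ is $b=(7-5\delta)/13$, and the centroids of the blocks are $S_1(b)$, $\frac35-\delta$ and $S_2(b)$. If $\sigma$ is the variance of these three numbers, then \eqref{eq:var} gives
\begin{equation}\label{eq:sigma}
V_1=\tfrac2{75}V_1+\tfrac13V_1(\nu)+\sigma.
\end{equation}
Thus $(b,\sigma,V_1)$ equals $(\frac{19}{39},\frac{4064}{38025},\frac{86696}{777231})$ in case (D), and $(\frac12,\frac8{75},\frac{97}{876})$ in case (U). In both cases $V_1<\frac18$ and $V_1(\nu)<\frac1{100}$. The partition into blocks therefore shows that
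\begin{equation}\label{eq:small}
V_n\le\tfrac2{75}V_1+\tfrac13V_1(\nu)<\tfrac1{150}\qquad(n\ge3).
\end{equation}

\section{Optimal quantization for the two condensation measures}\label{sec:opt}

Throughout this section, $\nu$ is given by (D) or (U).

\subsection*{Essential lemmas and propositions}
We first show that merging inside a block is cheap.

\begin{lemma}\label{lem:merge}
Cut a block $H$ into intervals $A$ and $A'$ of positive measure. If $B\subset A'$ is an interval of positive measure adjacent to $A$, then $w(A,B)<P(A)/50$.
\end{lemma}

\begin{proof}
Enlarging $B$ to $A'$ decreases neither factor in \eqref{eq:w}, so
\[
\frac{w(A,B)}{P(A)}\le3P(A')\,(c(A')-c(A))^2.
\]
If $H=L$, this is at most $\delta^2<\frac1{50}$ by Lemma~\ref{lem:nu}(i). If $H=J_i$, write $c(A)=S_i(y)$ with $y\in[0,1]$. By Jensen's inequality, the right side is at most
\[
3\int_H(x-c(A))^2\,dP=\frac1{25}\int(x-y)^2\,dP\le\frac1{25}\cdot\frac13\Big(\frac1{25}+\frac9{25}+1\Big)<\frac1{50}.
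\]
For the middle inequality it suffices, by convexity, to take $y=0$ or $y=1$ and bound the integrand on each block.
\end{proof}

The following proposition is the main step.

\begin{prop}\label{prop:split}
For $n\ge3$, every cell of an optimal $n$-partition for $P$ lies in one block.
\end{prop}

\begin{proof}
Call a cell \emph{bad} if it has positive mass on both sides of a gap, and suppose that bad cells exist. Cut each bad cell $R$ at one such gap, and let $A_R$ be the lighter part (either part, in a tie). The centroids of the two parts are at least $\frac15$ apart, so \eqref{eq:w} gives
\begin{equation}\label{eq:cut}
e(R)\ge w(A_R,R\setminus A_R)\ge P(A_R)/50.
\end{equation}
Summing over the bad cells and using \eqref{eq:small}, we get
\begin{equation}\label{eq:light}
\sum_RP(A_R)\le50V_n<\tfrac13.
\end{equation}
In particular, each $A_R$ is an end piece of a block and is not the whole block.

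Choose a bad cell $R$, with $A_R$ in $J_1$ or $J_2$ if possible. Let $H$ be the block containing $A_R$, and let $B$ be the cell next to $R$ on the side of $A_R$. We claim that $B\subset H$. If $H=J_i$, this holds because there is no mass beyond $H$. If $H=L$, then by our choice all the lighter parts lie in $L$. Were $B$ to cross the other gap, we would have $A_B=L\setminus A_R$, contrary to \eqref{eq:light}. This proves the claim.

Now move $A_R$ from $R$ to $B$. The result is an $n$-partition, and the error changes by $w(A_R,B)-w(A_R,R\setminus A_R)$. This is negative by Lemma~\ref{lem:merge} and \eqref{eq:cut}, a contradiction.
\end{proof}

The case $n=2$ is a maximization in one variable.

\begin{prop}\label{prop:two}
The optimal $2$-partition for $P$ is unique. Its set of centroids $\alpha_2$ and the number $\gamma_1:=V_1-V_2$ are
\[
\textup{(D)}\quad\alpha_2=\{\tfrac{659}{2730},\tfrac{1621}{1950}\},\ \ \gamma_1=\tfrac{450241}{5323500};\qquad
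\textup{(U)}\quad\alpha_2=\{\tfrac{13}{60},\tfrac{47}{60}\},\ \ \gamma_1=\tfrac{289}{3600}.
\]
\end{prop}

\begin{proof}
The two centroids lie in $[0,b]$ and $[b,1]$, so their midpoint lies in $(\frac15,\frac45)$. By Lemma~\ref{lem:part}, the right cell $R$ consists of $J_2$ and a right-hand part of $L$, of $\nu$-measure $m\in[0,1]$, say. By \eqref{eq:w} and Lemma~\ref{lem:nu}(i), such a partition has error $V_1-\phi(m)$, where
\[
\phi(m)=\frac{\big(\int_R(x-b)\,dP\big)^2}{P(R)(1-P(R))}
=\frac{\big(\frac45(1-b)+m(\frac35-b-\delta m)\big)^2}{2+m-m^2}.
\]
In case (U), $100\,\phi(m)=8+y^2/(2+y)$ with $y=m(1-m)$. The maximum is attained only at $m=\frac12$.

In case (D), $m$ is $0$ or one of $1,\frac12,\frac14,\dots$, and
\[
195^2\phi(m)=\frac{(80+22m-26m^2)^2}{2+m-m^2}
=3200+\frac{320m-m^2(476+1144m-676m^2)}{2+m-m^2}.
\]
For $m\le\frac1{16}$ this is at most $3200+160m\le3210$. For $m=\frac18,\frac14,\frac12,1$ its integer parts are $3214$, $3216$, $3173$, $2888$. The maximum is attained only at $m=\frac14$. Substitution gives the stated values.
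\end{proof}

\subsection*{Optimal sets and the quantization errors for all $n$}
Let $\gamma_2:=\sigma-\gamma_1$, and let $\gamma_j:=\frac13(V_{j-2}(\nu)-V_{j-1}(\nu))$ for $j\ge3$. Explicitly, with $j\ge3$,
\begin{align*}
\text{(D)}\quad&\gamma_2=\tfrac{118719}{5323500},&\gamma_j&=\tfrac1{675}\,8^{3-j},\\
\text{(U)}\quad&\gamma_2=\tfrac{19}{720},&\gamma_j&=\tfrac1{900}\big((j-2)^{-2}-(j-1)^{-2}\big).
\end{align*}
In both cases
\begin{equation}\label{eq:mono}
\gamma_1>\gamma_2>\gamma_3>\cdots\quad\text{and}\quad\gamma_2>\gamma_1/75.
\end{equation}
Also, by \eqref{eq:sigma},
\begin{equation}\label{eq:tel}
\tfrac2{75}V_1+\tfrac13V_{\ell-1}(\nu)=V_1-(\gamma_1+\dots+\gamma_\ell)\qquad(\ell\ge2).
\end{equation}

\begin{defi}\label{def:tree}
A \emph{node} is a pair $(\omega,j)$, where $j\ge1$ and $\omega$ is a word over $\{1,2\}$ of length $|\omega|\ge0$. Its \emph{gain} is $75^{-|\omega|}\gamma_j$. Let $g_1\ge g_2\ge\cdots$ be the list of the gains of all nodes, with multiplicity.

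The \emph{root} is $(\emptyset,1)$. The \emph{parent} of $(\omega,j+1)$ is $(\omega,j)$, and the parent of $(\omega1,1)$ and of $(\omega2,1)$ is $(\omega,2)$. A \emph{tree} is a finite, possibly empty, set of nodes that contains the parent of each of its non-root nodes. We write $G(T)$ for the total gain of $T$.

Trees with at least two nodes correspond bijectively to triples $(\ell,T_1,T_2)$ consisting of an integer $\ell\ge2$ and two trees, through
\[
\ell=\max\{j:(\emptyset,j)\in T\},\qquad T_i=\{(\omega,j):(i\omega,j)\in T\}.
\]
Put $\alpha(T)=\{b\}$ if $T$ is empty, $\alpha(T)=\alpha_2$ if $T$ has one node, and otherwise
\[
\alpha(T)=S_1(\alpha(T_1))\cup\alpha_{\ell-1}(\nu)\cup S_2(\alpha(T_2)).
\]
\end{defi}

Each node stands for the addition of one point. The nodes $(\omega,1)$ and $(\omega,2)$ add a second and a third point to the copy of $P$ with address $\omega$. The nodes $(\omega,j)$ with $j\ge3$ refine the middle block of that copy.

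\begin{theorem}\label{th:opt}
Let $\nu$ be given by \textup{(D)} or \textup{(U)}, and let $n\ge1$. Every set $T$ of $n-1$ nodes with gains $g_1,\dots,g_{n-1}$ is a tree. The corresponding sets $\alpha(T)$ are exactly the optimal sets of $n$-means for $P$, and
\[
V_n=V_1-\sum_{m<n}g_m=\sum_{m\ge n}g_m.
\]
\end{theorem}

\begin{proof}
Attach a partition $\Pi(T)$ to each tree by the recursion that defines $\alpha(T)$. If $\card(T)\le1$, it is the optimal partition with $\card(T)+1$ cells. Otherwise it is the image of $\Pi(T_i)$ under $S_i$ on $J_i$, and the optimal $(\ell-1)$-partition for $\nu$ on $L$. By induction, $\Pi(T)$ has $\card(T)+1$ cells, centroids $\alpha(T)$, and error $V_1-G(T)$. Indeed, \eqref{eq:tel} gives
\[
\frac{V_1-G(T_1)}{75}+\frac{V_{\ell-1}(\nu)}3+\frac{V_1-G(T_2)}{75}=V_1-G(T).
\]

Every optimal $n$-partition is some $\Pi(T)$. For $n\le2$ this holds by uniqueness. For $n\ge3$, Proposition~\ref{prop:split} shows that it consists of partitions of the three blocks. Each of these must be optimal for its number of cells, so induction on $n$ and Lemma~\ref{lem:nu}(ii) apply.

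It remains to maximize $G(T)$ over trees with $n-1$ nodes. By \eqref{eq:mono}, a parent has strictly larger gain than its child. Hence any $n-1$ nodes of largest gain form a tree, and these trees are exactly the maximizers. Lemma~\ref{lem:part} now gives the optimal sets and the first formula. The second follows because $V_n\to0$.
\end{proof}

To find the asymptotics of $V_n$, we only have to count nodes. For $t>0$, let $N(t)$ be the number of nodes with gain at least $t$. Then
\begin{equation}\label{eq:inv}
g_n\ge t\iff N(t)\ge n.
\end{equation}

\section{Asymptotics for the condensation measure associated with the discrete distribution}\label{sec:D}

We write $x_n\asymp y_n$ if $x_n/y_n$ stays between two positive constants.

\begin{theorem}\label{th:D}
In case \textup{(D)},
\[
0<\liminf_{n\to\infty}n^{2/\kappa}V_n<\limsup_{n\to\infty}n^{2/\kappa}V_n<\infty.
\]
In particular, $D(P)=\kappa=\max\{\kappa,D(\nu)\}$, and the $D(P)$-dimensional quantization coefficient does not exist.
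\end{theorem}

\begin{proof}
Put $\theta=\log2/\log75$ and $s=1/\theta-1=2/\kappa$. Fix $j$, and consider the nodes $(\omega,j)$ with gain at least $t$. There are none if $\gamma_j<t$. Otherwise they are the nodes with $2^{|\omega|}\le(\gamma_j/t)^\theta$, and their number lies between $\frac12(\gamma_j/t)^\theta$ and $2(\gamma_j/t)^\theta$. Hence
\[
\tfrac12\gamma_1^\theta\le t^\theta N(t)\le2\sum_j\gamma_j^\theta<\infty\qquad(0<t\le\gamma_1).
\]
By \eqref{eq:inv}, $g_n\asymp n^{-1/\theta}$. Theorem~\ref{th:opt} then gives $V_n\asymp n^{-s}$.

Suppose that $n^sV_n$ converges; its limit is then positive and finite. The gain $75^{-k-1}\gamma_1$ occurs at least $2^{k+1}$ times in the list $(g_n)$. Let $n_k$ be its first position. Then $V_n$ is an affine function of $n$ for $n_k\le n\le n_k+2^{k+1}$, so
\[
V_{n_k}-2V_{n_k+2^k}+V_{n_k+2^{k+1}}=0.
\]
Since $g_n\asymp n^{-1/\theta}$, we have $n_k\asymp2^k$. Along a subsequence, $2^{-k}n_k\to x\in(0,\infty)$. Multiplying the last display by $2^{ks}$ and passing to the limit, we obtain
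\[
x^{-s}-2(x+1)^{-s}+(x+2)^{-s}=0.
\]
This contradicts the strict convexity of $x\mapsto x^{-s}$.
\end{proof}

\begin{remark}\label{rem:D}
The sets $\alpha_{F(k)}$ of \cite[Proposition~3.7.9]{DRV}, where $F(k)=5\cdot2^k-2k-4$, are our $\alpha(T)$ for
\[
T=\{(\omega,j):|\omega|<k,\ j\le2(k-|\omega|)+1\}.
\]
The smallest gain in $T$ is $75^{1-k}/675$. The largest gain outside $T$ is the larger of $8^{1-2k}/675$ and $75^{-k}\gamma_1$, and $\gamma_1<\frac19$. Since $\alpha(T)$ determines $T$, Theorem~\ref{th:opt} shows that $\alpha_{F(k)}$ is optimal if and only if $(75/64)^{k-1}\le8$, that is, $k\le14$.
\end{remark}

\section{Asymptotics for the condensation measure associated with the uniform distribution}\label{sec:U}

\begin{theorem}\label{th:U}
In case \textup{(U)},
\[
\lim_{n\to\infty}n^2V_n=\frac1{12\,(75^{1/3}-2)^3}.
\]
In particular, $D(P)=1=\max\{\kappa,D(\nu)\}$, and the $D(P)$-dimensional quantization coefficient exists and is finite and positive.
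\end{theorem}

\begin{proof}
Since $\gamma_j\sim1/(450j^3)$, the function $M(t):=t^{1/3}\card\{j:\gamma_j\ge t\}$ is bounded on $(0,\infty)$ and tends to $450^{-1/3}$ as $t\to0$. Group the nodes by the length of $\omega$. As $2\cdot75^{-1/3}<1$, dominated convergence gives
\[
t^{1/3}N(t)=\sum_{k\ge0}(2\cdot75^{-1/3})^kM(75^kt)\longrightarrow q:=\frac{450^{-1/3}}{1-2\cdot75^{-1/3}}\qquad(t\to0).
\]
By \eqref{eq:inv}, $g_n\sim q^3n^{-3}$. Theorem~\ref{th:opt} then gives $n^2V_n\to q^3/2$, which is the stated value.
\end{proof}

\begin{remark}\label{rem:U}
The non-existence proof in \cite{DRV} rests on the optimality of the sets $\alpha_{F(k)}$, $F(k)=4^k+2^{k+1}$, asserted in \cite[Proposition~4.10.11]{DRV}. This fails for $F(3)=80$. The tree of that set contains the nodes $(\omega,2)$ with $|\omega|=3$ and omits $(\emptyset,34)$, although
\[
75^{-3}\gamma_2<6.3\cdot10^{-8}<\tfrac1{900}(32^{-2}-33^{-2})=\gamma_{34}.
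\]
The trees for $k>3$ contain and omit rescaled copies of these nodes, so those sets are not optimal either.
\end{remark}

\begin{remark}
Since Theorem~\ref{th:U} contradicts \cite{DRV}, we record an independent check. Zador's theorem states that $n^2V_n(\mu)\to\frac1{12}(\int f^{1/3}dx)^3$ for every compactly supported probability measure $\mu$ on $\R$ with density $f$; see \cite{BW} and \cite[Theorem~6.2]{GL}. In case (U), iterating \eqref{eq:P} shows that $P$ has a density. For each $k\ge0$, it equals $(5/3)^{k+1}$ on $2^k$ intervals of length $5^{-k-1}$, and these intervals together carry all the mass. Thus
\[
\int f^{1/3}dx=\sum_{k\ge0}2^k\,75^{-(k+1)/3}=\frac1{75^{1/3}-2},
\]
which gives the same limit.
\end{remark}

\end{document}
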